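\documentclass[review]{elsarticle}

\usepackage{amsmath,amsfonts,amsthm}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rea}{Re}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\mes}{mes}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{ex}[theorem]{Example}
\newtheorem{df}[theorem]{Definition}

\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}

\begin{document}

\begin{frontmatter}

\title{Stability of linear systems on time scales\\
that are positive only part of the time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that a real linear time-invariant system of dimension $n$ on a time scale with bounded graininess, positive or not, is uniformly exponentially stable if and only if two conditions hold: its characteristic polynomial has positive coefficients, and each entry of its matrix exponential spends less than $1/(2n)$ of the time below any fixed negative level. Fractions of time are measured over long intervals, uniformly in the initial time. The coefficients also decide stability whenever the whole matrix exponential is nonnegative more than half of the time. Examples on the integers show that $1/(2n)$ and $1/2$ are optimal in every dimension.
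\end{abstract}

\end{frontmatter}

\section{Introduction}

A linear system $x^\Delta=Ax$ on a time scale $\T$ is positive when its matrix exponential $e_A(t,s)$ has nonnegative entries for all $t\geq s$. Positivity greatly simplifies the study of stability. In general one has to locate the eigenvalues of $A$ in a region that depends on the whole time scale and is rarely known explicitly \cite{PSW,DKS}. For a positive system on a time scale with bounded graininess, Bartosiewicz \cite[Theorem~4.8]{Bar} proved that uniform exponential stability is equivalent to positivity of the coefficients of the characteristic polynomial $\chi_A$. This extended the classical test for continuous and discrete time \cite{FR}. The proof builds on \cite{DKSW}. It applies the Perron--Frobenius theorem to place the spectrum in the stability disc of the largest step of $\T$.

We determine how much positivity this test needs. For an arbitrary real $n\times n$ matrix and a time scale with bounded graininess, we show that uniform exponential stability holds if and only if the coefficients of $\chi_A$ are positive and, for every $\eps>0$, each entry of $e_A(t,s)$ lies below $-\eps$ for less than $1/(2n)$ of the time (Theorem~\ref{thMain}). The fraction is taken over long intervals and uniformly in $s$. Instead of $e_A(t,s)$ one may use $Ce_A(t,s)B$ for any controllable and observable triple $(A,B,C)$. The theorem of Bartosiewicz is the case in which there are no negative values at all. We also show that the test is valid if the whole matrix $e_A(t,s)$ is nonnegative more than half of the time (Theorem~\ref{thHalf}). Neither constant can be improved, already for $\T=\Z$. The systems covered by these results may have eigenvalues outside the disc mentioned above, so a different proof is required. Two complements concern nonuniform stability (Theorem~\ref{thNonuni}) and the rate of growth or decay (Theorem~\ref{thRate}).

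For continuous and discrete time, weaker forms of positivity have been studied extensively. Eventually and asymptotically positive systems were considered in e.g. \cite{NT,Soo,DGK,Glu}, and systems preserving a cone in \cite{GM}. Closest to our density condition is the theorem of Bell and Gerhold \cite{BG}: a nonzero linear recurrence sequence without a positive dominating root takes each sign on a set of positive density. Related bounds for trigonometric polynomials can be found in \cite{Ism}. These works use invariance of time under shifts. On a general time scale the dominating mode may keep changing, and a single unstable trajectory may be negative for an arbitrarily small part of the time (Remark~\ref{remClass}). We therefore compare trajectories issued at $2n$ different instants. The argument combines three classical ideas: Landau's use of Pringsheim's theorem for Laplace transforms \cite{Wid}, limiting equations \cite{Sell}, and the link between real eigenvalues and controllability with nonnegative controls \cite{Bra,EM}.

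\section{Preliminaries}

We use the calculus on time scales as presented in \cite{BP}. A time scale $\T$ is a nonempty closed subset of $\R$, and we always assume that $\sup\T=+\infty$. Its forward jump is $\sigma(t)=\inf\{\tau\in\T:\tau>t\}$, its graininess is $\mu(t)=\sigma(t)-t$, and $\bar\mu:=\sup_{t\in\T}\mu(t)$. A nonempty interval $(t,\sigma(t))$ is called a \emph{gap}. For real $a,b$ we write $[a,b]_\T=[a,b]\cap\T$, and similarly for other intervals. For real $u\geq\inf\T$ we put $\lfloor u\rfloor:=\max\{t\in\T:t\leq u\}$. Lebesgue measure is denoted by $\mes$, norms are Euclidean or spectral, and inequalities for matrices are entrywise.

For a square matrix $A$ and $s\in\T$, let $e_A(\cdot,s)$ be the forward solution of $X^\Delta=AX$, $X(s)=I$. We write $e^\T_A$ if the time scale has to be shown. Regressivity is not assumed. Successive approximations give
\begin{equation}\label{series}
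e_A(t,s)=\sum_{k\geq0}h_k(t,s)A^k,\qquad h_0=1,\quad 0\leq h_k(t,s)\leq\frac{(t-s)^k}{k!},
\end{equation}
where $h_{k+1}(t,s)=\int_s^th_k(\tau,s)\Delta\tau$. Moreover, with $\ell(t,s):=\mes[s,t]_\T$,
\begin{equation}\label{product}
e_A(t,s)=e^{\ell(t,s)A}\prod_{\tau\in[s,t)_\T,\ \mu(\tau)>0}(I+\mu(\tau)A),
\end{equation}
and the product converges absolutely. If $A$ is a positive number, \eqref{product} is the usual formula given by the cylinder transformation \cite[Chapter~2]{BP}. Both sides are entire functions of this number, so \eqref{product} holds for all square matrices.

In particular, $e_A(t,s)$ commutes with $A$, we have $e_A(t,r)e_A(r,s)=e_A(t,s)$, and $Av=\lambda v$ implies $e_A(t,s)v=e_\lambda(t,s)v$. If $\T$ is unbounded in both directions, then \eqref{product} also gives
\begin{equation}\label{reflect}
e^{\T}_A(t,s)^T=e^{-\T}_{A^T}(-s,-t).
\end{equation}

A triple $(A,B,C)$ of real matrices, with $A$ of size $n\times n$, is \emph{minimal} if $(A,B)$ is controllable and $(A,C)$ is observable, i.e. both Kalman matrices have rank $n$. For example, $(A,I,I)$ is always minimal. With the system $x^\Delta=Ax+Bu$, $y=Cx$ we associate its \emph{kernel}
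\[ G(t,s):=Ce_A(t,s)B,\qquad s,t\in\T,\ t\geq s. \]
By \eqref{series}, it depends on the triple only through the Markov parameters $CA^kB$. We recall two facts from realization theory \cite{Son}. If the triple is minimal, every eigenvalue of $A$ is a pole of some entry of $C(zI-A)^{-1}B$. Every nonzero entry of this matrix equals $c(zI-F)^{-1}b$ for a minimal triple $(F,b,c)$ with one input and one output, and $\chi_F$ divides $\chi_A$. The corresponding entry of $G$ is then $ce_F(t,s)b$.

We shall need two classical theorems. A set $W\subset\R^q$ \emph{positively spans} $\R^q$ if every vector is a finite linear combination of elements of $W$ with nonnegative coefficients.

\begin{theorem}[Pringsheim; see {\cite[Theorem~IV.6]{FS}}]\label{thPr}
If a power series $\sum a_kw^k$ has nonnegative coefficients and radius of convergence $r\in(0,+\infty)$, then $w=r$ is a singular point of its sum.
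\end{theorem}

\begin{theorem}[Steinitz; see \cite{Dav}]\label{thSt}
A set that positively spans $\R^q$ contains a subset with at most $2q$ elements that positively spans $\R^q$.
\end{theorem}

The last tool is a compactness property. Convergence of time scales in this sense was studied in \cite{EH}. A proof of the version used here is given in the Appendix.

\begin{prop}\label{pComp}
Let $\T_k$, $k\geq1$, be time scales containing $0$, with graininess bounded by a common $h>0$ and with $\inf\T_k\to-\infty$. After passing to a subsequence, there is a time scale $\U$ containing $0$, unbounded in both directions and with graininess at most $h$, such that:\\
(i) every point of $\U$ is the limit of a sequence $t_k\in\T_k$, and all finite accumulation points of any sequence $t_k\in\T_k$ belong to $\U$;\\
(ii) if $s_k\leq t_k$ belong to $\T_k$ and $s_k\to s$, $t_k\to t$ along a subsequence, then $e_A^{\T_k}(t_k,s_k)\to e_A^{\U}(t,s)$ along this subsequence, for every square matrix $A$.
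\end{prop}

\section{Partially positive systems on time scales}

We begin with a substitute for the Perron--Frobenius theorem. It requires only that one output of one trajectory be nonnegative, and the graininess may be unbounded.

\begin{prop}\label{pOne}
Let $A$ be a real $n\times n$ matrix and $c$ a real row vector such that $(A,c)$ is observable. Let $x(t)=e_A(t,s)x_0$ with $x_0\in\R^n\setminus\{0\}$, and assume that $cx(t)\geq0$ for all $t\in[s,+\infty)_\T$. Then:\\
(i) $A$ has a real eigenvalue $\rho$ such that $e_\rho(t,s)\geq0$ for all $t\in[s,+\infty)_\T$;\\
(ii) if $A$ has no eigenvalue in $[0,+\infty)$, then $\|x(t)\|\leq Ke^{-\alpha(t-s)}\|x_0\|$, where $K,\alpha>0$ depend only on $A$ and $c$.
\end{prop}

\begin{proof}
Put $\zeta=\|A\|+1$ and $R=(\zeta I-A)^{-1}$. By \eqref{product} and $1-u\leq e^{-u}$,
\[
\frac{\|e_A(t',t)\|}{e_\zeta(t',t)}\leq\exp\Big(-\ell(t',t)-\sum_{\tau\in[t,t')_\T}\frac{\mu(\tau)}{1+\zeta\mu(\tau)}\Big).
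\]
The right-hand side tends to $0$ as $t'\to+\infty$. This is clear if infinitely many gaps to the right of $t$ are longer than $1$. Otherwise the exponent is at most a constant minus $(t'-t)/(1+\zeta)$. For a solution $\xi$ of $\xi^\Delta=A\xi$, the quotient rule shows that the delta derivative of $\tau\mapsto R\xi(\tau)/e_\zeta(\tau,t)$ is $-\xi(\tau)/e_\zeta(\sigma(\tau),t)$. Hence
\[ R\xi(t)=\int_t^{+\infty}\frac{\xi(\tau)}{e_\zeta(\sigma(\tau),t)}\,\Delta\tau. \]
Applying this successively to $\xi=x,Rx,R^2x,\ldots$ we get $cR^kx(t)\geq0$ for all $k\geq0$ and $t\geq s$. So all coefficients are nonnegative in the expansion at $z=\zeta$
\begin{equation}\label{taylor}
f_t(z):=c(zI-A)^{-1}x(t)=\sum_{k\geq0}cR^{k+1}x(t)\,(\zeta-z)^k .
\end{equation}

(i) The rational function $H(z)=(zI-A)^{-1}x_0$ is nonzero and vanishes at infinity, so it has a pole. Since $(zI-A)H(z)=x_0$, the leading Laurent coefficient at any pole is an eigenvector of $A$, with this pole as its eigenvalue. By observability, $c$ annihilates no eigenvector. Thus $f_s=cH$ has the same poles as $H$. Let $r$ be the distance from $\zeta$ to the set of these poles. By Theorem~\ref{thPr}, $\rho:=\zeta-r$ is a pole of $H$. Denote its order by $m$ and its leading coefficient by $v\in\R^n$.

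For every $t\geq s$ the function $f_t=ce_A(t,s)H$ is analytic in the disc $|z-\zeta|<r$. So \eqref{taylor} holds in this disc and $f_t\geq0$ on $(\rho,\zeta)$. Multiplying by $(z-\rho)^m$ and letting $z\downarrow\rho$ we obtain $e_\rho(t,s)\,cv\geq0$. The case $t=s$ gives $cv>0$, and (i) follows.

(ii) Now $A$ is invertible and $\rho<0$, so the disc contains $0$. From \eqref{taylor} and its derivative at $z=0$,
\[
-cA^{-1}x(t)=\sum_{k\geq0}\zeta^k\,cR^{k+1}x(t),\qquad
cA^{-2}x(t)=\sum_{k\geq1}k\zeta^{k-1}\,cR^{k+1}x(t).
\]
The rows $cR^{k+1}=c(\zeta I-A)^{n-k}R^{n+1}$, $k=1,\ldots,n$, are linearly independent, and all terms of the two sums are nonnegative. Hence both sums are at least $\kappa\|x(t)\|$, where $\kappa>0$ depends only on $A$ and $c$. The function $V(t)=cA^{-2}x(t)$ therefore satisfies
\[ \kappa\|x\|\leq V\leq\|cA^{-2}\|\,\|x\|,\qquad V^\Delta=cA^{-1}x\leq-\alpha V, \]
with $\alpha=\kappa/\|cA^{-2}\|$. In particular $V(\sigma(t))\leq(1-\alpha\mu(t))V(t)\leq e^{-\alpha\mu(t)}V(t)$. Thus $e^{\alpha t}V(t)$ has a nonpositive delta derivative at right-scattered as well as right-dense points. This gives (ii).
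\end{proof}

Next we measure how often a kernel fails to be nonnegative. A right-scattered point is counted with the length of the gap that follows it.

\begin{df}\label{dTheta}
Let $G$ be a kernel, scalar or matrix-valued, and let $\eps\geq0$. For $s\in\T$ and $L>0$ let $N_\eps(s,L)$ be the set of all real $u\in[s,s+L]$ such that some entry of $G(\lfloor u\rfloor,s)$ is less than $-\eps$. The \emph{negativity of $G$ at level $\eps$} is
\[ \theta_\eps(G):=\liminf_{L\to+\infty}\ \sup_{s\in\T}\ \frac{\mes N_\eps(s,L)}{L}. \]
\end{df}

Clearly $0\leq\theta_\eps(G)\leq\theta_0(G)\leq1$. For a positive system $\theta_0(e_A)=0$. If $\bar\mu<+\infty$, the same is true whenever $e_A(t,s)\geq0$ for all $t-s$ larger than a constant. Small negativity will be used through the following property.

\begin{df}\label{dP}
Let $k\geq1$ and $\eps\geq0$. A kernel $G$ has \emph{property $P(k,\eps)$} if for every $D>0$ there is $L>D$ such that the following holds. For all $a\in\R$ and $s_1,\ldots,s_k\in[a,a+D]_\T$ there is $t\in[a+D,a+L]_\T$ for which all entries of $G(t,s_1),\ldots,G(t,s_k)$ are at least $-\eps$.
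\end{df}

The points $s_i$ need not be distinct. The property passes to the entries of $G$, and it is preserved if $k$ decreases or $\eps$ increases.

\begin{prop}\label{pP}
Let $\bar\mu<+\infty$.\\
(i) If $\theta_\eps(G)<1/k$, then $G$ has property $P(k,\eps)$.\\
(ii) If $\theta_0(e_A)<1/2$, then $e_A$ has property $P(k,0)$ for every $k$.
\end{prop}

\begin{proof}
(i) Fix $D>0$ and $\beta$ with $\theta_\eps(G)<\beta<1/k$. There are arbitrarily large $L$ such that $\mes N_\eps(s,L)\leq\beta L$ for all $s$. Choose one with $k\beta L<L-D-\bar\mu$. The interval $[a+D+\bar\mu,a+L]$ is contained in each $[s_i,s_i+L]$, and it is too long to be covered by the $k$ sets $N_\eps(s_i,L)$. If $u$ is an uncovered point of it, then $t=\lfloor u\rfloor$ is as required.

(ii) The case $k=2$ follows from (i). Assume $P(k,0)$ for some $k\geq2$, and write $L(k,D)$ for the number in Definition~\ref{dP}. Let $s_1,\ldots,s_{k+1}\in[a,a+D]_\T$ and $D'=L(k,D)$. There is $t'\in[a+D,a+D']_\T$ with $e_A(t',s_i)\geq0$ for $i\leq k$. Both $t'$ and $s_{k+1}$ lie in $[a,a+D']$. So there is $t\in[a+D',a+L(2,D')]_\T$ with $e_A(t,t')\geq0$ and $e_A(t,s_{k+1})\geq0$. Then also $e_A(t,s_i)=e_A(t,t')e_A(t',s_i)\geq0$ for $i\leq k$, which proves $P(k+1,0)$.
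\end{proof}

\section{Stability}

\begin{df}[\cite{PSW,DKS}]
The system $x^\Delta=Ax$ is \emph{uniformly exponentially stable} if there are $K,\alpha>0$ such that
\[ \|e_A(t,s)\|\leq Ke^{-\alpha(t-s)}\quad\text{for all }s,t\in\T,\ t\geq s. \]
It is \emph{exponentially stable} if this holds with $K$ allowed to depend on $s$.
\end{df}

Let $\mathcal S_\T$ be the set of $\lambda\in\C$ for which the scalar equation $x^\Delta=\lambda x$ is uniformly exponentially stable. We include a short proof of the next known result, to make it plain that no regressivity is involved.

\begin{theorem}[\cite{DKS}]\label{thDKS}
Let $\bar\mu<+\infty$ and let $A$ be a real or complex square matrix. Then $x^\Delta=Ax$ is uniformly exponentially stable exactly when $\spec(A)\subset\mathcal S_\T$.
\end{theorem}

\begin{proof}
Necessity follows by applying $e_A(t,s)$ to eigenvectors. Conversely, let $\lambda\in\mathcal S_\T$. Choose $L>0$ such that $|e_\lambda(t,s)|\leq1/4$ whenever $L\leq t-s\leq L+\bar\mu$. By \eqref{series}, the corresponding functions $z\mapsto e_z(t,s)$ are equicontinuous at $\lambda$, so their moduli are at most $1/2$ in a disc around $\lambda$. Splitting long intervals into pieces of such lengths, we get one exponential estimate for all $z$ in this disc. It remains to use the formula $e_A(t,s)=\frac1{2\pi i}\oint e_z(t,s)(zI-A)^{-1}dz$, with small circles around the eigenvalues as the contour.
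\end{proof}

The following proposition is the main step. It says that instability which is not caused by a nonnegative eigenvalue produces a few initial times whose negativity sets cover long intervals.

\begin{prop}\label{pKey}
Let $\bar\mu<+\infty$ and let $(A,B,C)$ be a minimal triple with kernel $G$. Assume that $A$ has no eigenvalue in $[0,+\infty)$, and that it has $d\geq1$ eigenvalues outside $\mathcal S_\T$, counted with multiplicities. Then there are $\eps>0$ and an entry $g$ of $G$ that does not have property $P(2d,\eps)$.
\end{prop}

\begin{proof}
Fix $\lambda\in\spec(A)\setminus\mathcal S_\T$. By the facts recalled in Section~2, some entry of $G$ has the form $g(t,s)=ce_F(t,s)b$, where $(F,b,c)$ is minimal, $\chi_F$ divides $\chi_A$ and $\lambda\in\spec(F)$.

\emph{Step 1. A limit time scale.} For every integer $k\geq1$ there is $r_k\in\T$ with $r_k-k\geq\inf\T$ and
\begin{equation}\label{nodecay}
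|e_\lambda(t,r_k)|>1/2\quad\text{for all }t\in[r_k,r_k+k]_\T.
\end{equation}
Indeed, suppose that this fails for some $k$. Then for each $r\in\T$ with $r-k\geq\inf\T$ there is $r'\in(r,r+k]_\T$ with $|e_\lambda(r',r)|\leq1/2$. By \eqref{series}, $e^{|\lambda|(r'-r)}-1\geq1/2$, so the iterates of $r\mapsto r'$ tend to $+\infty$. It follows that $|e_\lambda(t,r)|\leq2e^{|\lambda|k}2^{-(t-r)/k}$ for all such $r$ and all $t\geq r$. The remaining initial times, if there are any, form a bounded set and affect only the constant. So $\lambda\in\mathcal S_\T$, a contradiction.

Apply Proposition~\ref{pComp} to $\T_k=\T-r_k$. On the resulting time scale $\U$, \eqref{nodecay} gives
\begin{equation}\label{lower}
|e_\lambda(t,0)|\geq1/2\quad\text{for all }t\in[0,+\infty)_\U.
\end{equation}
Here and in Steps 2--4, the exponentials and the graininess refer to $\U$.

\emph{Step 2. Removal of decaying modes.} Call an eigenvalue of $F$ \emph{transient} if, for every $s\in\U$, the restriction of $e_F(t,s)$ to its generalized eigenspace tends to $0$ as $t\to+\infty$. The set of transient eigenvalues is closed under conjugation. So in suitable real coordinates $F=\diag(F_0,F_1)$, where $F_0$, possibly absent, carries the transient eigenvalues and $F_1$ the others. Split $b$ and $c$ accordingly into $b_0,b_1$ and $c_0,c_1$. The triple $(F_1,b_1,c_1)$ is again minimal.

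By \eqref{lower}, $\lambda\in\spec(F_1)$. Eigenvalues in $\mathcal S_\T$ are transient, because the estimate given by Theorem~\ref{thDKS} on their generalized eigenspaces holds on all $\T_k$ and passes to $\U$. Hence the size $q$ of $F_1$ satisfies $1\leq q\leq d$.

Let $\rho$ be a real eigenvalue of $F_1$. By assumption, $\rho<0$. If $1+\mu(\tau)\rho=0$, then $I+\mu(\tau)F=\mu(\tau)(F-\rho I)$. If this happened for arbitrarily large $\tau$, then by \eqref{product} the matrix $e_F(t,s)$ would eventually vanish on the generalized eigenspace of $\rho$, and $\rho$ would be transient. Similarly, suppose that $1+\mu(\tau)\rho\geq0$ for all $\tau$ in a half-line $[\tau',+\infty)_\U$. Then $0\leq e_\rho(t,s)\leq e^{\rho(t-s)}$ on this half-line, and Theorem~\ref{thDKS}, applied there, would again make $\rho$ transient. Therefore $1+\mu(\tau)\rho$ is nonzero for all large $\tau$ and negative for some arbitrarily large $\tau$.

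Consequently we can choose $0\leq p_0<p$ in $\U$ so that, for each real eigenvalue $\rho$ of $F_1$, the function $1+\mu(\tau)\rho$ has no zero in $[p_0,p)_\U$ and takes a negative value there. Each negative value comes from a gap longer than $1/|\rho|$, so there is a last point $\tau_\rho\in[p_0,p)_\U$ at which one is taken. By \eqref{product},
\begin{equation}\label{neg}
e_\rho(p,\tau_\rho)<0\quad\text{for every real }\rho\in\spec(F_1).
\end{equation}

\emph{Step 3. Positive spanning.} We claim that the vectors $w(s)=e_{F_1}(p,s)b_1$, $s\in(-\infty,p]_\U$, positively span $\R^q$. If not, the convex cone they generate lies in a closed half-space, so $\psi^Tw(s)\geq0$ for some $\psi\neq0$ and all $s\leq p$. By \eqref{reflect}, this means that
\[ b_1^T\,e^{-\U}_{F_1^T}(t,-p)\,\psi\geq0\quad\text{for all }t\in[-p,+\infty)_{-\U}. \]
The pair $(F_1^T,b_1^T)$ is observable. Proposition~\ref{pOne}(i) on $-\U$, together with \eqref{reflect}, gives a real eigenvalue $\rho$ of $F_1$ such that $e_\rho(p,s)\geq0$ for all $s\in(-\infty,p]_\U$. This contradicts \eqref{neg}.

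By Theorem~\ref{thSt} there are $s_1,\ldots,s_{2d}\in(-\infty,p]_\U$, not necessarily distinct, such that the vectors $w(s_i)$ positively span $\R^q$. Then $\min_i\psi^Tw(s_i)<0$ for every $\psi\neq0$. Compactness of the unit sphere gives $\kappa>0$ with
\begin{equation}\label{span}
\min_i\psi^Tw(s_i)\leq-\kappa\|\psi\|\quad\text{for all }\psi\in\R^q.
\end{equation}

\emph{Step 4. Covering of a half-line.} Let $v\in\C^q$ be a unit eigenvector of $F_1$ for $\lambda$. Observability gives $c_1v\neq0$. For $t\geq p$ put $\psi(t)^T=c_1e_{F_1}(t,p)$. By \eqref{lower},
\[ \|\psi(t)\|\geq|c_1v|\,|e_\lambda(t,p)|\geq\frac{|c_1v|}{2|e_\lambda(p,0)|}>0. \]
On the other hand,
\[ ce_F(t,s_i)b=\psi(t)^Tw(s_i)+c_0e_{F_0}(t,s_i)b_0, \]
and the last term tends to $0$ as $t\to+\infty$. In view of \eqref{span}, there are $\eps>0$ and $p'>p$ such that
\begin{equation}\label{cover}
\min_i\,ce_F^\U(t,s_i)b\leq-2\eps\quad\text{for all }t\in[p',+\infty)_\U.
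\end{equation}

\emph{Step 5. Return to $\T$.} Put $a_0=\min_is_i-1$ and $D=p'-a_0$. Choose $s_{i,k}\in\T_k$ with $s_{i,k}\to s_i$. Then $s_{i,k}\in[a_0,a_0+D]$ for large $k$. Let $L>D$ be arbitrary. For large $k$,
\[ \min_i\,ce_F^{\T_k}(t,s_{i,k})b<-\eps\quad\text{for all }t\in[a_0+D,a_0+L]_{\T_k}. \]
Otherwise a sequence of violating points would have a convergent subsequence, and by Proposition~\ref{pComp} its limit would violate \eqref{cover}. Translating by $r_k$, we see that for $a=a_0+r_k$ and the points $s_{i,k}+r_k\in[a,a+D]_\T$ there is no $t$ as required in Definition~\ref{dP}. Since $D$ and $\eps$ do not depend on $L$, the entry $g$ does not have property $P(2d,\eps)$.
\end{proof}

We can now characterize stability with no assumption on the signs in $A$.

\begin{theorem}\label{thMain}
Let $\bar\mu<+\infty$ and let $A$ be a real $n\times n$ matrix. Let $G=e_A$ or, more generally, let $G$ be the kernel of a minimal triple $(A,B,C)$. The system $x^\Delta=Ax$ is uniformly exponentially stable if and only if $\chi_A$ has positive coefficients and
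\begin{equation}\label{cond}
\theta_\eps(g)<\frac1{2n}\quad\text{for every entry $g$ of $G$ and every }\eps>0.
\end{equation}
In particular, if $\theta_0(g)<1/(2n)$ for every entry $g$, then uniform exponential stability is equivalent to positivity of the coefficients of $\chi_A$.
\end{theorem}

\begin{proof}
Necessity. If $\rea\lambda\geq0$, then $|e_\lambda(t,s)|\geq1$ by \eqref{product}. So all eigenvalues of $A$ have negative real parts. The monic irreducible real factors of $\chi_A$ then have positive coefficients, and so has $\chi_A$. Moreover, $G(t,s)\to0$ uniformly as $t-s\to+\infty$, and $\lfloor u\rfloor\geq u-\bar\mu$. Thus for $\eps>0$ the measure of $N_\eps(s,L)$ is bounded independently of $s$ and $L$, which gives $\theta_\eps(g)=0$.

Sufficiency. A polynomial with positive coefficients has no root in $[0,+\infty)$. By \eqref{cond} and Proposition~\ref{pP}(i), every entry of $G$ has property $P(2n,\eps)$ for every $\eps>0$. By Proposition~\ref{pKey}, $A$ cannot have an eigenvalue outside $\mathcal S_\T$. Theorem~\ref{thDKS} completes the proof.
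\end{proof}

If the entries of $e_A$ are nonnegative simultaneously, the threshold does not depend on the dimension.

\begin{theorem}\label{thHalf}
Let $\bar\mu<+\infty$ and let $A$ be a real square matrix with $\theta_0(e_A)<1/2$. Then $x^\Delta=Ax$ is uniformly exponentially stable if and only if $\chi_A$ has positive coefficients.
\end{theorem}

\begin{proof}
Necessity is contained in Theorem~\ref{thMain}. For sufficiency, Proposition~\ref{pP}(ii) shows that every entry of $e_A$ has property $P(k,\eps)$ for all $k\geq1$ and $\eps\geq0$. We conclude as before from Proposition~\ref{pKey}, with $B=C=I$, and Theorem~\ref{thDKS}.
\end{proof}

In both theorems the strict inequality cannot be replaced by a weak one.

\begin{ex}\label{exSharp}
Let $\T=\Z$ and $n\geq1$. Let $Q$ act on the standard basis $v_1,\ldots,v_n$ by $Qv_i=v_{i+1}$ for $i<n$ and $Qv_n=-v_1$. For $A=2Q-I$ we have $\chi_A(z)=(z+1)^n+2^n$ and $e_A(t,s)=(2Q)^{t-s}$. The coefficients are positive and the system is unstable. Each entry of $Q^k$ equals $-1$ for exactly one residue class of $k$ modulo $2n$, and is nonnegative otherwise. So $\theta_\eps(g)=1/(2n)$ for every entry $g$ and every $\eps\geq0$.

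For $A=-3I$ we have $\chi_A(z)=(z+3)^n$ and $e_A(t,s)=(-2)^{t-s}I$. This system is unstable as well, and $\theta_0(e_A)=1/2$.
\end{ex}

\begin{rem}
Each of the two theorems contains \cite[Theorem~4.8]{Bar}. (That theorem is stated for initial states in $\R^n_+$, which makes no difference since $\R^n_+$ spans $\R^n$.) Theorem~\ref{thMain} also covers systems that preserve a closed convex pointed cone with nonempty interior. Indeed, for invertible $B$ with columns in the cone and invertible $C$ with rows in the dual cone we get $G\geq0$. Finally, the proof shows that $n$ in \eqref{cond} may be replaced by any positive integer that bounds the number of eigenvalues outside $\mathcal S_\T$, counted with multiplicities.
\end{rem}

\begin{rem}\label{remClass}
On $\Z$ and $\R$ the constant $1/(2n)$ has an elementary explanation, in the spirit of \cite{BG}, so the contribution of Theorem~\ref{thMain} lies in general time scales. In those two cases the normalized dominating part of a trajectory is a sum $f$ of at most $n$ harmonics. If $f$ has mean zero, each of its coefficients is bounded by the mean of $|f|$, which is twice the mean of its negative part. So $\sup|f|$ is at most $2n$ times the latter mean, and $f<0$ for at least $1/(2n)$ of the time.

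No such bound for a single trajectory holds on all time scales. Let $A=-a$ with $a>2$, and let the steps of $\T$, starting from $0$, be alternately $1$ and $2/a$. Then $e_A(t,0)$ takes the values $1,\,-(a-1),\,a-1,\,-(a-1)^2,\ldots$ It is unbounded, yet negative only for the fraction $2/(a+2)$ of the time. Instability shows up in the signs only when another initial time is used.
\end{rem}

The next system satisfies our assumptions, although it is not even eventually positive.

\begin{ex}\label{exPart}
The matrix $A=\frac14\left(\begin{smallmatrix}-7&5\\5&-7\end{smallmatrix}\right)$ has eigenvalues $-1/2$ and $-3$, and
\[ e_A=\frac12\begin{pmatrix}e_{-1/2}+e_{-3}&e_{-1/2}-e_{-3}\\ e_{-1/2}-e_{-3}&e_{-1/2}+e_{-3}\end{pmatrix}. \]
Thus $e_A\geq0$ exactly when $|e_{-3}|\leq e_{-1/2}$. Let the steps of $\T$ be alternately $1$ and $6/23$. They multiply the ratio $|e_{-3}|/e_{-1/2}$ by $4$ and by $1/4$, respectively. So $e_A(t,s)$ has a negative entry exactly when $s$ begins a long step and $t$ begins a short one. Hence $\theta_0(e_A)=6/29<1/4$, and both theorems apply. The eigenvalue $-3$ lies outside the disc $|z+1|<1$ of the largest step, on which the proof in \cite{Bar} relies.
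\end{ex}

If positivity sets in after a delay that may depend on the initial time, the coefficients still decide nonuniform stability. Here the graininess need not be bounded.

\begin{theorem}\label{thNonuni}
Let $(A,B,C)$ be a minimal triple with kernel $G$. Assume that for every $s\in\T$ we have $G(t,s)\geq0$ for all sufficiently large $t\in\T$. Then $x^\Delta=Ax$ is exponentially stable if and only if $\chi_A$ has positive coefficients.
\end{theorem}

\begin{proof}
Necessity is shown as in Theorem~\ref{thMain}. For sufficiency, realize each nonzero entry of $C(zI-A)^{-1}B$ by a minimal triple $(F,b,c)$. The matrix $F$ has no eigenvalue in $[0,+\infty)$. Fix $s$ and consider the trajectory $e_F(t,s)b$ from an instant after which its output is nonnegative. Either it is zero from then on, or Proposition~\ref{pOne}(ii) applies. In both cases $\|e_F(t,s)b\|\leq K(s)e^{-\alpha(t-s)}$ for all $t\geq s$, with $\alpha>0$ independent of $s$.

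By \eqref{series}, the corresponding entry of $CA^ie_A(t,s)A^jB$ equals $cF^{i+j}e_F(t,s)b$. So these matrices, for $0\leq i,j<n$, satisfy estimates of the same form. Both Kalman matrices have rank $n$, hence so does the estimate hold for $e_A(t,s)$, with another $K(s)$.
\end{proof}

\begin{ex}
Uniform stability does not follow in Theorem~\ref{thNonuni}, even if $\bar\mu<+\infty$. Take $A$ from Example~\ref{exPart}. Let $\T$ start at $0$ and consist, for $k=1,2,\ldots$, of an interval of length $k$ followed by $k$ steps of length $1$. If $[0,t]$ contains $j$ gaps, then $j\leq\ell(t,0)$, and
\[ |e_{-3}(t,0)|/e_{-1/2}(t,0)=4^je^{-5\ell(t,0)/2}\to0\quad\text{as }t\to+\infty. \]
Changing the initial time multiplies this ratio by a constant. So for each $s$ we have $e_A(t,s)\geq0$ for all large $t$. However, $|e_{-3}|$ grows by the factor $2^k$ along the $k$th group of steps. In particular, the supremum and the limit in Definition~\ref{dTheta} cannot be interchanged.
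\end{ex}

\section{Rate of growth and decay}

Let $\eta(A):=\max\{\rea\lambda:\lambda\in\spec(A)\}$. For a positive system this number is an eigenvalue of $A$ \cite{DKSW}. We extend this Perron--Frobenius property to partially positive systems, and show that the eigenvalue determines the exponential rate on the time scale. We assume that $1+\bar\mu\,\eta(A)>0$. Among positive systems this excludes only those for which $I+\bar\mu A$ is nilpotent.

\begin{theorem}\label{thRate}
Let $\bar\mu<+\infty$, let $A$ be a real $n\times n$ matrix and let $\eta=\eta(A)$ satisfy $1+\bar\mu\eta>0$. Assume that $\theta_0(e_A)<1/2$, or that $\theta_0(g)<1/(2n)$ for all entries $g$ of the kernel of some minimal triple $(A,B,C)$. Then $\eta$ is an eigenvalue of $A$, and for every $\delta>0$ there is $K>0$ such that
\[ e_\eta(t,s)\leq\|e_A(t,s)\|\leq Ke^{\delta(t-s)}e_\eta(t,s)\quad\text{for all }s,t\in\T,\ t\geq s. \]
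\end{theorem}

\begin{proof}
If $\lambda\in\spec(A)$ and $\rea\lambda=\eta$, then $|1+\mu(\tau)\lambda|\geq1+\mu(\tau)\eta>0$. So the lower estimate follows from \eqref{product}.

Under the first assumption put $B=C=I$. In both cases Proposition~\ref{pP} shows that the entries of $G$ have property $P(2n,0)$. Let $z\geq\eta$ be such that $A$ has no eigenvalue in $[z,+\infty)$. Let $\varphi:\R\to\R$ be an indefinite integral of the function equal to $1/(1+\mu z)$ on each gap of length $\mu$, and to $1$ elsewhere. The map $\varphi$ is increasing, and both $\varphi$ and $\varphi^{-1}$ are Lipschitz with some constant $M$. The time scale $\T'=\varphi(\T)$ has bounded graininess, and $\mes\varphi([s,t]_\T)=\ell(t,s)$. Since
\[ \frac{I+\mu A}{1+\mu z}=I+\frac{\mu}{1+\mu z}(A-zI), \]
formula \eqref{product} yields
\[ e^{\T'}_{A-zI}(\varphi(t),\varphi(s))=\frac{e^\T_A(t,s)}{e^\T_z(t,s)}. \]
The triple $(A-zI,B,C)$ is minimal, and its kernel on $\T'$ has the same signs as $G$ at corresponding points. Its entries therefore have property $P(2n,0)$: if $L$ works for $MD$ on $\T$, then $ML$ works for $D$ on $\T'$. By Proposition~\ref{pKey} and Theorem~\ref{thDKS}, the system with matrix $A-zI$ is uniformly exponentially stable on $\T'$. Thus, for some $K,\alpha>0$,
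\begin{equation}\label{rate}
\|e_A(t,s)\|\leq Ke^{-\alpha(t-s)}e_z(t,s)\quad\text{on }\T.
\end{equation}
If $\eta$ were not an eigenvalue, we could take $z=\eta$, and \eqref{rate} would contradict the lower estimate. Finally, put $m=\min\{1,1+\bar\mu\eta\}$ and $z=\eta+m\delta$. Then \eqref{product} gives $e_z(t,s)\leq e^{\delta(t-s)}e_\eta(t,s)$, so the upper estimate follows from \eqref{rate}.
\end{proof}

\section{Conclusion}

On time scales with bounded graininess, the coefficient test for uniform exponential stability does not require a positive system. It is enough that each entry of the matrix exponential be negative less than $1/(2n)$ of the time, or that the whole matrix be nonnegative more than half of the time, uniformly in the initial instant. When small negative values are disregarded, the first condition leads to a characterization valid for all real matrices. The two constants are optimal for the class of all such time scales. We have not determined the best constants for each individual time scale. It also remains to find feedback designs that exploit these weaker forms of positivity.

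\section*{Appendix}
\textbf{Limits of time scales}

\begin{proof}[Proof of Proposition~\ref{pComp}]
The functions $\dist(\cdot,\T_k)$ are $1$-Lipschitz and vanish at $0$. By the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly. Let $\U$ be the zero set of the limit. It is closed, contains $0$ and satisfies (i). Every closed interval of length $h$ meets $\T_k$ for large $k$, so it meets $\U$. Hence $\U$ is unbounded in both directions and has no gap longer than $h$.

To prove (ii), put $\Phi(\mu)=(I+\mu A)e^{-\mu A}$ and rewrite \eqref{product} as
\[ e_A(t,s)=e^{(t-s)A}\prod_{\tau}\Phi(\mu(\tau)), \]
the product being taken over the gaps contained in $[s,t]$. There is $M$ such that $\|\Phi(\mu)-I\|\leq M\mu^2$ for $0\leq\mu\leq h$. So, on any time scale with graininess at most $h$, every partial product has norm at most $e^{Mh(t-s)}$. Moreover, the product over the gaps of length at most $\delta$ differs from $I$ by at most $e^{M\delta(t-s)}-1$.

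Let $\delta>0$ be different from the lengths of all gaps of $\U$. Consider one of the finitely many gaps of $\U$ in $[s,t]$ that are longer than $\delta$. By (i), for large $k$ its midpoint lies in a gap of $\T_k$. This gap is contained in $[s_k,t_k]$, and its endpoints converge to those of the given gap. Conversely, by (i), any sequence of gaps of $\T_k$ in $[s_k,t_k]$ longer than $\delta$ has a subsequence converging to a gap of $\U$ in $[s,t]$. The length of the limit is at least $\delta$, hence greater than $\delta$. So for large $k$ the gaps longer than $\delta$ in the two time scales correspond bijectively, and their lengths converge.

Therefore the products over these gaps converge. The remaining factors contribute an error $O(\delta)$, uniformly in $k$. Since $\U$ has countably many gaps, $\delta$ can be taken arbitrarily small, and (ii) follows.
\end{proof}

\end{document}
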